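# KERNEL GANS CAN LEARN A TRANSPORT MATCHING THAT THEIR LOSS DOES NOT SEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Semi-Discrete Optimal Transport (SDOT) map assigns a training image to every noise point. Building GAN minibatches from these pairs has been reported to stabilize training, although the GAN loss never compares a generated image with its partner. We prove that the matching can be learned nevertheless. Our model uses the Wasserstein loss with weight decay and alternating updates on a shared minibatch. The generator is linear in its weights. The discriminator has a skip connection and a bounded, smooth, monotone hidden layer, such as a tanh layer of any width.

1) Suppose that a finite-dimensional generator can represent the matching, the constant step size is small, and the hidden layer moves slowly. Then, for every dataset, batch size and initial generator, training converges almost surely to the matching. The rate is geometric after a random delay, which can be exponentially long. With random matching, the same algorithm returns forever to every representable generator with values in the dataset, including collapsed ones.

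2) With a frozen hidden layer and a generator that interpolates finitely many noise codes, mode collapse is excluded in polynomial time: the data distribution becomes approximately a Lipschitz image of the generated one. The Lipschitz constant does not depend on the number of images. This also holds, without a rate, for Sobolev kernel generators on uniform noise.

3) With a universal kernel generator and small steps, even a linear discriminator recovers the whole data distribution on time average. With random matching, it drives the generator close to the mean image.

## 1 INTRODUCTION

Optimal Transport (OT) enters generative modeling in two ways. It can define the loss (Arjovsky et al., 2017), or it can decide which noise point is paired with which data point. In the second role, Semi-Discrete OT (SDOT) cuts the noise space into Laguerre cells, one for each training image. An et al. (2020a) generate from such a map. An et al. (2020b) and Mousavi-Hosseini et al. (2025) train networks with losses that depend explicitly on the pairs.

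Anonymous (n.d.) proposed a more economical use of SDOT. The GAN loss is left unchanged, and each minibatch consists of noise points together with the images of their cells. That paper reports lower FID scores and explains them by two claims. First, the generator learns to send each cell to its own image. Second, random matching makes the generator oscillate between associations. The paper also introduces the Maximum Relative Error (MRE) of the cell masses, to ensure that every image has a cell and so takes part in training.

There are two obstacles to this explanation. 1) The loss is an average over real images minus an average over generated images. Reordering the real images in a batch changes nothing, and at fixed weights the expected gradient is the same for every matching. 2) A discriminator of limited size can be fooled by a generator that produces only a few images (Arora et al., 2017; 2018). Giving every image a cell does not remove these equilibria from the loss.

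The convergence results for GANs that we know do not overcome these obstacles. Local analyses start near an equilibrium (Nagarajan & Kolter, 2017; Mescheder et al., 2018). Global analyses treat special families of data (Lei et al., 2020) or ideal updates (Leygonie et al., 2019). Kernel discriminators have bad stable equilibria (Becker et al., 2022), and minibatch noise can destroy convergence even in bilinear games (Chavdarova et al., 2019). None of these works studies dependence between the noise and the images of a batch.

We work with a Wasserstein loss, alternating updates, a generator linear in its weights and a monotone discriminator, all specified in Section 2. Our contributions are as follows.

1) We identify how the matching acts. The generator is updated against a discriminator that has just seen the same batch. This adds a weak regression term to the effective objective (Section 3.1).

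2) We prove both claims above for finite-dimensional generators that can represent the matching, when steps are small and hidden layers move slowly (Theorem 1). Convergence is global and concerns the last iterate. It holds even though the effective objective can have spurious local minima, which may delay it exponentially (Proposition 1).

3) For frozen hidden layers, we prove that the generator develops one separated mode per image, with an MRE close to that of the SDOT map (Theorem 2 and Corollary 1). For interpolating generators this takes polynomial time. The discriminator may be arbitrarily narrow.

4) We prove that a linear discriminator, which only compares means, suffices to learn the data (Theorem 3). For Sobolev generators and images that are Lipschitz in their latent codes, the SDOT matching gives a rate independent of the number of images (Corollary 2).

Several tools come from earlier work. Minibatch bias was studied by Bellemare et al. (2017) and Bińkowski et al. (2018), and the implicit terms created by alternating updates by Rosca et al. (2021). Wojtowytsch (2023) showed that gradient noise vanishing only at global minimizers can give almost sure global convergence. Theorem 1 follows that scheme of recurrence, reachability and trapping. We obtain reachability by showing that certain batch sequences turn the GAN into a chain of Dirac-GANs (Mescheder et al., 2018) that carry out the projections of Kaczmarz (1937). We also use the perturbed state method (Kushner & Yin, 2003) and the stationarity argument of Ghadimi & Lan (2013).

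## 2 SDOT MATCHED GAN TRAINING

Let $\mu$ be the noise distribution. Let $y_1,\dots,y_n\in\mathbb R^d$ be distinct images with probabilities $\nu_i\ge\nu_{\min}>0$. An SDOT solver returns a map $T$ that equals $y_i$ on the $i$-th Laguerre cell. Write $p_i=\mu(T=y_i)$ and
$$\texttt{MRE}(\nu,p)=\max_i |p_i-\nu_i|/\nu_i .$$
We assume that every $p_i$ is positive, as is the case when $\texttt{MRE}<1$. Except in Corollary 2, $T$ may be any measurable map onto the images. The norm of $L^2(\mu;\mathbb R^d)$ is $\|\cdot\|$, and a star denotes the adjoint.

The generator is $G_\theta(z)=\theta\psi(z)$. The fixed feature map $\psi$ takes values in a separable Hilbert space, with $|\psi(z)|\le1$. The weights $\theta$ form a linear map into $\mathbb R^d$, with Hilbert–Schmidt norm $|\theta|$.

At iteration $t$, the discriminator is a linear function of
$$\phi_t(x)=(x,\;h_t(x)).$$
The first block is a skip connection. The second is a hidden layer with values in a separable Hilbert space. A prime denotes the Jacobian.

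**Assumption 1.** *There are constants $0<\tau\le1\le L$ and $0\le\zeta\le1$ with the following properties. Each $h_t$ is bounded by $L$. Each $\phi_t'$ is bounded by $L$ and $L$-Lipschitz in operator norm. Moreover,*
$$\langle\phi_t'(x)u,\ \phi_t'(y)u\rangle\ge\tau|u|^2\qquad\text{for all }x,y,u\in\mathbb R^d. \tag{1}$$
*The layer $h_{t+1}$ is chosen by any measurable rule from the batches seen so far, subject to $\sup_x\|h_{t+1}'(x)-h_t'(x)\|_{\rm op}\le\zeta$.*

For example, let $h(x)=H^{-1/2}(\tanh(\langle a_j,x\rangle+b_j))_{j\le H}$ with $|a_j|\le A$. Since $\tanh'>0$, we can take $\tau=1$ and $L=1+A^2$, for every width $H$. The weights $a_j,b_j$ may be trained and may drift far from their initial values.

On a batch $(z_j,x_j)_{j\le m}$, the loss of a discriminator $D$ is
$$\frac1m\sum_jD(x_j)-\frac1m\sum_jD(G_\theta(z_j)).$$
The output weights of $D$ take an ascent step of size $\eta$ with weight decay $\lambda$, where $0<\eta\lambda\le1$. The generator then takes a descent step of size $\alpha$. Write the output weights as $\eta w$, and set
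$$\gamma=\alpha\eta,\qquad M=\frac1{\eta\lambda},\qquad \beta=1-\frac1M .$$
Thus the discriminator remembers about $M$ batches. With $G_t=G_{\theta_t}$, the updates are as follows.

**Algorithm 1** Alternating GAN training on a shared batch

Start from any $\theta_0$ and from $w_0=0$. For $t=0,1,\dots$:

1. Draw $z_1,\dots,z_m$ independently from $\mu$.
2. With *fixed matching*, set $x_j=T(z_j)$. With *random matching*, set $x_j=T(z_j')$ for new independent draws $z_j'\sim\mu$.
3. Set $w_{t+1}=\beta w_t+\frac1m\sum_j[\phi_t(x_j)-\phi_t(G_t(z_j))]$.
4. Set $\theta_{t+1}=\theta_t+\frac\gamma m\sum_j\phi_t'(G_t(z_j))^*\,w_{t+1}\,\psi(z_j)^*$.
5. Choose $h_{t+1}$.

Both matchings use the same distribution of noise and the same distribution of images. Anonymous (n.d.) leaves the order of the two updates open. We use the alternating order, and Section 3.4 shows that this choice matters.

Throughout, $0<\gamma\le1$. The letters $C,C_1,C_2,\dots$ denote numbers that are at least $1$ and are bounded by universal polynomials in $L,m,M$. The value of $C$ may change from line to line.

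## 3 LEARNING THE MATCHING

### 3.1 The Hidden Regression Term

Let $(z,x)$ be one pair of a batch. Put $r=\phi_t(G_\theta(z))-\phi_t(x)$ and $\bar r=\mathbb E r$. The vector $\bar r$ is the part of the error that the discriminator can detect. It is the same for both matchings.

Lemma 1 in the appendix shows that, after a small change of variables and up to a small remainder, Algorithm 1 is stochastic gradient descent on
$$F_t(\theta)=\frac{mM-1}{2m}\,|\bar r|^2+\frac1{2m}\,\mathbb E\,|\phi_t(G_\theta(z))-\phi_t(x)|^2. \tag{2}$$
The first term is the usual adversarial objective. The second appears because $w_{t+1}$ contains the pair $(z_j,x_j)$ on which the generator is about to be updated. With fixed matching it pulls $G_\theta(z)$ toward $T(z)$. With random matching it pulls the features of all outputs toward their common data mean.

The second term has relative weight about $1/(mM)$. Our results allow $mM$ to be arbitrarily large.

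### 3.2 Global Convergence and Oscillation

**Assumption 2.** *The features lie in $\mathbb R^q$, with $\mathbb E\,\psi\psi^*\succeq\kappa I$ for some $\kappa>0$. There is $\theta_*$ with $G_{\theta_*}=T$ almost everywhere.*

This holds for every $T$ if the noise is drawn from a pool of $q$ codes with linearly independent features. In that case the architecture contains no information about the matching. It also holds for continuous noise if the span of the coordinates of $\psi$ contains the cell indicators, once redundant coordinates are removed.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\gamma+\zeta\le\tau\kappa/C_1$. For every $\theta_0$, the following hold almost surely.*

*1) With fixed matching, $\theta_t\to\theta_*$. More precisely,*
$$\sup_{t\ge0}\ \Big(1-\frac{\gamma\tau\kappa}{2m}\Big)^{-t}|\theta_t-\theta_*|^2<\infty .$$

*2) With random matching, every $\theta^\circ$ such that $G_{\theta^\circ}(z)\in\{y_1,\dots,y_n\}$ almost everywhere is a limit point of $(\theta_t)$.*

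All proofs are in the appendix.

In 1), the generated distribution converges to $\sum_ip_i\delta_{y_i}$. The trained GAN therefore inherits exactly the MRE of the SDOT solver. No averaging, decreasing step size or variance reduction is used.

In 2), suppose the generator can assign images to cells freely. It then comes arbitrarily close to each of the $n^n$ assignments infinitely often, including total collapse onto each single image.

Theorem 1 is a statement about long times. The next result shows that the delay before convergence cannot be bounded polynomially in $1/\gamma$.

**Proposition 1.** *There is an instance of Assumptions 1 and 2, with $d=1$, $n=2$ and $\zeta=0$, and an initial generator with the following property. If $mM$ is large enough, there is $c>0$ such that, with fixed matching and all small $\gamma$,*
$$\mathbb P\big(|\theta_t-\theta_*|\le1\text{ for some }t\le e^{c/\gamma}\big)\le e^{-c/\gamma}.$$

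### 3.3 Excluding Mode Collapse in Finite Time

Training may spend a long time near a spurious minimum of (2). We now show that such a state is never collapsed. Suppose the hidden layer is frozen, so that $\phi_t=\phi$, and define
$$g_\theta(x,y)=\phi'(x)^*\big(\phi(x)-\phi(y)+(mM-1)\,\bar r(\theta)\big). \tag{3}$$
Let $\Psi_\theta(x)$ be the solution $y$ of $g_\theta(x,y)=0$. We call $\Psi_\theta$ the *decoder*.

For a frozen generator, the long-run mean of $w_t$ is $-M\bar r$. The decoder is thus determined by the averaged discriminator, and it does not otherwise use the dataset. Tanaka (2019) also corrects samples with a discriminator's gradient, for a different reason.

We include continuous generators on continuous noise, which cannot represent a discontinuous $T$.

**Assumption 3.** *The noise is uniform on $[-1,1]^k$. For some integer $s>k/2$, the generators form the Sobolev space $H^s([-1,1]^k;\mathbb R^d)$, and $|\theta|$ is equivalent to the Sobolev norm of $G_\theta$.*

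Matérn kernels of the corresponding order satisfy this assumption.

**Theorem 2.** *Suppose Assumption 1 holds and the hidden layer is frozen. Then $\Psi_\theta$ is well defined and $\Lambda$-Lipschitz for every $\theta$, where $\Lambda=3L^2mM/\tau$. Run $N$ iterations with fixed matching and $\gamma=(C_2N)^{-1/2}$, from any $\theta_0$. Put $\epsilon_t=\|\Psi_{\theta_t}\circ G_t-T\|$.*

*1) If Assumption 2 holds and $\psi$ takes only $q$ values, then*
$$\frac1N\sum_{t<N}\mathbb E\,\epsilon_t^2\le\frac{C\,\|G_0-T\|^2}{\tau^2\kappa\sqrt N}.$$

*2) If Assumption 3 holds, then for every $\epsilon>0$, $\min_{t<N}\mathbb P(\epsilon_t>\epsilon)\to0$ as $N\to\infty$.*

So the training image of a cell can be read off from the generated image by a map whose Lipschitz constant does not depend on $n$. This gives an MRE guarantee for the generator itself.

**Corollary 1.** *In the setting of Theorem 2, let $n\ge2$ and $\Delta=\min_{i\ne j}|y_i-y_j|$. At each iteration there are sets $A_1,\dots,A_n\subset\mathbb R^d$ whose masses $\hat p_i=\mu(G_t\in A_i)$ satisfy*
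$$\operatorname{dist}(A_i,A_j)\ge\frac{|y_i-y_j|}{2\Lambda},\qquad \texttt{MRE}(\nu,\hat p)\le\texttt{MRE}(\nu,p)+\frac{16\,\epsilon_t^2}{\Delta^2\nu_{\min}} .$$

Once the right side is below $1$, the generator has $n$ separated modes, however narrow the discriminator is. This excludes the small-support equilibria of Arora et al. (2017). The guarantee concerns diversity only: $A_i$ need not contain $y_i$.

### 3.4 Linear Discriminators

Now let $h_t=0$, so that the loss only compares the mean generated image with the mean real image. Put $\bar T(z)=\mathbb E[x\mid z]$ and $\sigma^2=\mathbb E|x-\bar T(z)|^2$. With fixed matching, $\bar T=T$ and $\sigma=0$. With random matching, $\bar T$ is the constant $\sum_ip_iy_i$.

**Theorem 3.** *Let $h_t=0$ and $\gamma\le1/C_3$. For either matching, every $\theta^\circ$ and every $N$,*
$$\frac1N\sum_{t<N}\mathbb E\|G_t-\bar T\|^2\le2m\Big(\frac{|\theta_0-\theta^\circ|^2}{\gamma N}+M\|G_{\theta^\circ}-\bar T\|^2\Big)+C\gamma\sigma^2 .$$

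Suppose the generators are dense in $L^2(\mu;\mathbb R^d)$. With fixed matching, the left side then tends to zero, so the whole distribution is learned. With random matching, the generator collapses to the mean image, up to a long-run mean squared distance $C\gamma\sigma^2$.

So far any fixed matching would do. The advantage of an SDOT matching is that its regularity does not deteriorate as the dataset grows.

**Corollary 2.** *In Theorem 3, suppose Assumption 3 holds, the matching is fixed, $\theta_0=0$ and $\gamma N\ge1$. Let the cells of $T$ be Laguerre cells for the quadratic cost and latent codes $c_i\in[-1,1]^k$. Suppose $|y_i|\le A$ and $|y_i-y_j|\le A|c_i-c_j|$. Then*
$$\frac1N\sum_{t<N}\mathbb E\|G_t-T\|^2\le K(\gamma N)^{-1/(2s+1)},$$
*where $K$ depends on $A,m,M$ and the generator, but not on $n$, the codes or the cell masses.*

The shared batch and the alternating order are both needed. Suppose Step 4 uses $w_t$ in place of $w_{t+1}$, or uses fresh noise. For $h_t=0$, the expected increment of $\theta_t$ then has the form $u(\mathbb E\psi)^*$ with $u\in\mathbb R^d$. Hence $\mathbb E\theta_t$ never changes on the orthogonal complement of $\mathbb E\psi$, whatever the matching is.

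## 4 CONCLUSION

In our model, a matching that is absent from the loss decides the outcome of training. For a representable matching and small steps, fixing the matching gives almost sure convergence, while redrawing it gives permanent oscillation. For frozen hidden layers and interpolating generators, a fixed matching also excludes collapse in polynomial time.

The results do not cover trained hidden layers in the generator, discriminators that violate (1), logistic losses or gradient penalties. They give a mechanism for the behavior reported by Anonymous (n.d.), but not a theorem about the networks used there. They also suggest a test: for a linear discriminator the effect disappears when the generator step uses fresh noise, and the same may be true of deep networks.

## REFERENCES

D. An, Y. Guo, N. Lei, Z. Luo, S.-T. Yau, and X. Gu. AE-OT: a new generative model based on extended semi-discrete optimal transport. *ICLR*, 2020a.

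D. An, Y. Guo, M. Zhang, X. Qi, N. Lei, and X. Gu. AE-OT-GAN: training GANs from data specific latent distribution. *ECCV*, 2020b.

Anonymous. Efficient semi-discrete optimal transport using the maximum relative error between distributions. Manuscript under double-blind review, n.d.

M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.

S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

S. Arora, A. Risteski, and Y. Zhang. Do GANs learn the distribution? Some theory and empirics. *ICLR*, 2018.

E. Becker, P. Pandit, S. Rangan, and A. K. Fletcher. Instability and local minima in GAN training with kernel discriminators. *NeurIPS*, 2022.

M. G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

M. Bińkowski, D. J. Sutherland, M. Arbel, and A. Gretton. Demystifying MMD GANs. *ICLR*, 2018.

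T. Chavdarova, G. Gidel, F. Fleuret, and S. Lacoste-Julien. Reducing noise in GAN training with variance reduced extragradient. *NeurIPS*, 2019.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bulletin International de l'Académie Polonaise des Sciences et des Lettres*, 1937.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

Q. Lei, J. D. Lee, A. G. Dimakis, and C. Daskalakis. SGD learns one-layer networks in WGANs. *ICML*, 2020.

J. Leygonie, J. She, A. Almahairi, S. Rajeswar, and A. Courville. Adversarial computation of optimal transport maps. arXiv:1906.09691, 2019.

L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.

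A. Mousavi-Hosseini, S. Y. Zhang, M. Klein, and M. Cuturi. Flow matching with semidiscrete couplings. arXiv:2509.25519, 2025.

V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. *NeurIPS*, 2017.

M. Rosca, Y. Wu, B. Dherin, and D. G. T. Barrett. Discretization drift in two-player games. *ICML*, 2021.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

A. Tanaka. Discriminator optimal transport. *NeurIPS*, 2019.

S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: discrete time analysis. *Journal of Nonlinear Science*, 33, 2023.

## A APPENDIX

### A.1 The Effective Objective

Let $\mathbb E_t$ and $\mathbb P_t$ condition on the history before batch $t$, which determines $\theta_t,w_t,h_t$. At each finite time the iterates are bounded by deterministic constants, so all expectations below are finite. The letter $K$ denotes constants that may depend on the problem instance but not on $t$.

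Integrating (1) along a segment, once and then twice, gives
$$\langle\phi_t'(x)(y-y'),\ \phi_t(y)-\phi_t(y')\rangle\ge\tau|y-y'|^2,\qquad|\phi_t(y)-\phi_t(y')|^2\ge\tau|y-y'|^2. \tag{4}$$

For one pair $(z,x)$, the derivative of $r$ with respect to $\theta$ is the operator
$$J\vartheta=\phi_t'(G_t(z))\,\vartheta\psi(z),$$
whose norm is at most $L$. Hats denote batch averages, and bars denote expectations over one pair. In this notation,
$$w_{t+1}=\beta w_t-\hat r,\qquad\theta_{t+1}=\theta_t+\gamma\hat J^*w_{t+1},$$
$$\nabla F_t=\frac1m\mathbb E_t[J^*r]+\Big(M-\frac1m\Big)\bar J^*\bar r. \tag{5}$$
Here $F_t$ and $\nabla F_t$ are evaluated at $\theta_t$. By (2), $\mathbb E_t|\hat r|^2\le\mathbb E_t|r|^2\le2mF_t$ and $|\nabla F_t|^2\le CF_t$.

The second block of $\hat r$ has norm at most $2L$. By induction, the second block of $w_t$ has norm at most $2LM$. Lemmas 1 and 2 hold from any starting state with this property.

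Finally, convexity of the squared norm gives
$$\mathbb E_t|w_{t+1}|^2\le\beta|w_t|^2+M\,\mathbb E_t|r|^2. \tag{6}$$

**Lemma 1.** *Put $\tilde\theta_t=\theta_t+\gamma(M-1)\bar J_t^*w_t$ and $S_t=F_t+|w_t|^2$. Under Assumption 1 and either matching, $|\tilde\theta_t-\theta_t|\le\gamma ML|w_t|$ and*
$$\tilde\theta_{t+1}=\tilde\theta_t-\gamma\nabla F_t+\gamma\xi_t+\gamma\rho_t,$$
*where*
$$\mathbb E_t\xi_t=0,\qquad\mathbb E_t|\xi_t|^2\le CS_t,\qquad\mathbb E_t|\rho_t|^2\le C(\gamma+\zeta)^2S_t .$$
*If all hidden layers are zero, then $\rho_t=0$.*

*Proof.* The first bound is immediate. Let $\rho_t=(M-1)(\bar J_{t+1}-\bar J_t)^*w_{t+1}$. Since $(M-1)(w_{t+1}-w_t)=-\beta w_t-(M-1)\hat r$, we have
$$\frac{\tilde\theta_{t+1}-\tilde\theta_t}{\gamma}=\Big[\beta(\hat J-\bar J_t)^*w_t-\hat J^*\hat r-(M-1)\bar J_t^*\hat r\Big]+\rho_t .$$
The pairs in a batch are independent, so
$$\mathbb E_t[\hat J^*\hat r]=\tfrac1m\mathbb E_t[J^*r]+(1-\tfrac1m)\bar J_t^*\bar r .$$
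By (5), the bracket has conditional mean $-\nabla F_t$. Its conditional second moment is at most $CS_t$. Let $\xi_t$ be its centered version.

The first block of $\bar J_{t+1}-\bar J_t$ is zero. The second has norm at most
$$\zeta+L|\theta_{t+1}-\theta_t|\le\zeta+\gamma L^2|w_{t+1}|.$$
The second block of $w_{t+1}$ has norm at most $\min(|w_{t+1}|,2LM)$. Hence $|\rho_t|\le M(\zeta+2\gamma L^3M)|w_{t+1}|$, and (6) finishes the proof. □

### A.2 Proofs of Theorems

#### A.2.1 Proof of Theorem 1

We need a Lyapunov function and a way to steer the iterates. Put
$$e_t=\theta_t-\theta_*,\qquad a=\frac{\tau\kappa}m,\qquad b=\frac a{4ML^2},\qquad U_t=|\tilde\theta_t-\theta_*|^2+\gamma b|w_t|^2 .$$
We choose $C_1$ so large that $\gamma M^2L^2\le b$. Lemma 1 then gives
$$|e_t|^2\le2U_t,\qquad U_t\le2|e_t|^2+3\gamma b|w_t|^2. \tag{7}$$

**Lemma 2.** *Under the hypotheses of Theorem 1,*
$$\mathbb E_tU_{t+1}\le\Big(1-\frac{\gamma a}2\Big)U_t-\frac{\gamma a}2|e_t|^2+2\gamma\Gamma_t ,$$
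*where $\Gamma_t$ satisfies the following bounds.*

*1) With either matching, $\Gamma_t\le K(1+|e_t|)$.*

*2) With fixed matching, $\Gamma_t\le ML^2|e_t|^4/16$.*

*3) With fixed matching and constant $\psi$, $\Gamma_t=0$.*

*Proof.* Consider fixed matching first. Then $|r|\le L|e_t|$, so $S_t\le C(|e_t|^2+|w_t|^2)$. Expanding the square with Lemma 1 gives
$$\mathbb E_t|\tilde\theta_{t+1}-\theta_*|^2\le|\tilde\theta_t-\theta_*|^2-2\gamma\langle e_t,\nabla F_t\rangle+C\gamma(\gamma+\zeta)\big(|e_t|^2+|w_t|^2\big).$$
Choose $C_1$ so that also $C(\gamma+\zeta)\le b/(2M)$ and $3\gamma aM\le1$. Adding $\gamma b$ times (6), we obtain
$$\mathbb E_tU_{t+1}\le U_t-2\gamma\langle e_t,\nabla F_t\rangle+\frac{\gamma a}2|e_t|^2-\frac{\gamma b}{2M}|w_t|^2. \tag{8}$$

Since $e_t\psi(z)=G_t(z)-T(z)$, inequality (4) gives $\langle Je_t,r\rangle\ge\tau|e_t\psi(z)|^2$. By (5),
$$\langle e_t,\nabla F_t\rangle\ge a|e_t|^2-\Gamma_t,\qquad\Gamma_t=M\max\big(0,-\langle\bar Je_t,\bar r\rangle\big).$$
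By (7),
$$\tfrac{\gamma a}2U_t\le\gamma a|e_t|^2+\tfrac{\gamma b}{2M}|w_t|^2 .$$
Inserting these two bounds into (8) proves the stated inequality.

It remains to bound $\Gamma_t$. The first blocks of $\bar Je_t$ and $\bar r$ are equal. Their second blocks have norms at most $L|e_t|$ and $2L$. This gives 1).

Taylor's formula gives $|\bar Je_t-\bar r|\le L|e_t|^2/2$. Together with $\langle\bar Je_t,\bar r\rangle\ge-|\bar Je_t-\bar r|^2/4$, this gives 2).

If $\psi$ is constant, then $\langle\bar Je_t,\bar r\rangle=\langle Je_t,r\rangle\ge0$, which gives 3).

With random matching, $r$ changes by at most $L\max_{i,j}|y_i-y_j|$, while $J$ and $\bar r$ do not change. Thus $\mathbb E_t|r|^2$, $S_t$ and $\langle e_t,\nabla F_t\rangle$ each change by at most $K(1+|e_t|)$. The same computation applies, with these changes absorbed into $\Gamma_t$. □

**Lemma 3.** *Assume the hypotheses of Theorem 1. With fixed matching, let $\theta^\circ=\theta_*$. With random matching, let $\theta^\circ$ be as in part 2) of the theorem. For all $R,\delta>0$ there are $N$ and $\pi>0$ such that, for every $t$,*
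$$\mathbb P_t\big(|\theta_{t+N}-\theta^\circ|+|w_{t+N}|\le\delta\big)\ge\pi\quad\text{whenever }|\theta_t|+|w_t|\le R .$$

*Proof.* For every unit vector $u$, some $v$ in the support of $\psi(z)$ has $\langle u,v\rangle^2\ge\kappa$. Hence the support contains a basis $v_1,\dots,v_q$ with $|v_i|^2\ge\kappa$. Let $P_i$ be the orthogonal projection onto the line through $v_i$. A vector whose length is preserved by every factor of $(I-P_1)\cdots(I-P_q)$ is orthogonal to the basis. So this product has norm $\chi<1$.

**First, we construct an ideal run.** An *ideal step at $v_i$* is an iteration in which every $\psi(z_j)$ equals $v_i$ and every $x_j$ equals $\theta^\circ v_i$. Fix any deterministic sequence of hidden layers satisfying Assumption 1, and write $e=\theta-\theta^\circ$.

Ideal steps at $v_i$ leave $e(I-P_i)$ unchanged. The pair $(\theta v_i/|v_i|,\,w)$ follows Algorithm 1 for a generator with the single constant feature $|v_i|$ and the single image $\theta^\circ v_i$. This problem satisfies Assumption 2 with the same $\kappa$. By Lemma 2 3), its Lyapunov function decreases geometrically.

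Therefore, given $\epsilon>0$, a sufficiently long block of ideal steps at $v_i$ sends $(e,w)$ to a state $(e^+,w^+)$ with
$$|e^+-e(I-P_i)|+|w^+|\le\epsilon\,(|e|+|w|).$$
The required length depends on neither the state nor the hidden layers.

Running such blocks for $i=1,\dots,q$ multiplies $|e|+|w|$ by at most $\chi+(1+\epsilon)^q-1$. This is less than $1$ for small $\epsilon$. Repeating the cycle gives a fixed list of $N$ ideal steps that brings every state with $|\theta|+|w|\le R$ to a state with $|e|+|w|\le\delta/2$.

**Next, we compare with the actual run.** Consider the event that, in each of the next $N$ batches, every $\psi(z_j)$ and every $x_j$ is within $\delta'$ of its ideal value. This event is independent of the past.

Its probability is positive for every $\delta'>0$. With fixed matching, this holds because $v_i$ lies in the support and $x_j=\theta_*\psi(z_j)$. With random matching, $\theta^\circ v_i$ is one of the images, because the set of images is closed. That image is drawn with positive probability, independently of $z_j$.

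On this event, compare the actual run with the ideal run that uses the same realized hidden layers. Both stay in a bounded set determined by $R$ and $N$. On that set, Steps 3 and 4 are Lipschitz in $\theta,w,\psi(z_j),x_j$, uniformly over the hidden layers. For small $\delta'$, the two final states therefore differ by at most $\delta/2$. □

*Proof of Theorem 1.* By Lemma 2 1),
$$\mathbb E_tU_{t+1}\le(1-\gamma a/2)U_t+K .$$
Thus $\sup_t\mathbb EU_t<\infty$. By Fatou's lemma and (7), $\liminf_t(|\theta_t|+|w_t|)<\infty$ almost surely.

Lévy's zero–one law states that $\mathbb P_t(E)\to\mathbf 1_E$ almost surely for every event $E$ determined by the batches. We obtain the following criterion. Suppose that for every $R$ there is $\pi_R>0$ such that, for all large $t$,
$$\mathbb P_t(E)\ge\pi_R\quad\text{whenever }|\theta_t|+|w_t|\le R. \tag{9}$$
Then $\mathbb P(E)=1$.

1) Let $u_0=2a/(ML^2)$. If $U_t\le u_0$, then (7) and Lemma 2 2) give $\mathbb E_tU_{t+1}\le(1-\gamma a/2)U_t$.

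Suppose $U_{t_1}\le u_0/2$ at some time $t_1$. Consider the process $(1-\gamma a/2)^{-(t-t_1)}U_t$, stopped when $U_t$ first exceeds $u_0$. It is a nonnegative supermartingale. By the maximal inequality, it is almost surely bounded, and with conditional probability at least $1/2$ it is never stopped. In that case the event $E$ asserted in 1) occurs.

By Lemma 3 and (7), the region $\{U\le u_0/2\}$ is reached from $\{|\theta|+|w|\le R\}$ in a fixed number of steps with probability bounded below. So (9) holds.

2) Fix $\theta^\circ$, $\delta>0$ and $t_0$. By Lemma 3, the event that $|\theta_t-\theta^\circ|\le\delta$ for some $t\ge t_0$ satisfies (9). There are at most $n^q$ possible $\theta^\circ$, since each is determined by the images $\theta^\circ v_i$. Intersect these events over all $\theta^\circ$, all $t_0$ and all rational $\delta$. □

#### A.2.2 Proof of Proposition 1

Take two cells of mass $1/2$, with $y_1=-1$ and $y_2=1$. Let $\psi$ be the $i$-th coordinate vector on cell $i$, and let $h(x)=\tanh(x-1)$. Then $\theta_*=(-1,1)$. Start from $\theta_0=(1,-1)$.

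At $\theta_0$ we have $\bar r=0$. Also $\bar J$ is injective there, since its columns $\phi'(1)/2$ and $\phi'(-1)/2$ are linearly independent. Hence there are $c_0>0$ and $0<\delta\le1/4$ such that
$$\langle\bar J^*\bar r,\ \theta-\theta_0\rangle\ge c_0|\theta-\theta_0|^2\qquad\text{when }|\theta-\theta_0|\le4\delta .$$
On this ball, $\mathbb E[J^*r]$ is bounded independently of $m$ and $M$. By (5), if $mM$ is large, there is $c_1>0$ such that
$$\langle\nabla F,\theta-\theta_0\rangle\ge c_1\qquad\text{when }\delta\le|\theta-\theta_0|\le4\delta .$$

Stop the run when $\theta_t$ leaves the ball, and put $V_t=|\tilde\theta_t-\theta_0|^2$. Up to that time, $|w_t|\le K$ and $|V_{t+1}-V_t|\le K\gamma$, with $K$ independent of $\gamma$. For small $\gamma$, Lemma 1 gives $\mathbb E_tV_{t+1}\le V_t-c_1\gamma$ whenever the run is not stopped and $V_t\ge4\delta^2$.

Let $X_t=\exp(c_2V_t/\gamma)$, where $0<c_2\le\min(1/K,\,c_1/K^2)$. If $V_t\ge4\delta^2$, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_tX_{t+1}\le X_t$. Otherwise $X_{t+1}\le e^{1+4c_2\delta^2/\gamma}$. The stopped process therefore satisfies
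$$\mathbb EX_N\le(N+1)\,e^{1+4c_2\delta^2/\gamma}.$$

At the exit time, $V_t\ge9\delta^2$ for small $\gamma$. So the probability of exiting by time $N$ is at most $(N+1)e^{1-5c_2\delta^2/\gamma}$. The ball is at distance greater than $1$ from $\theta_*$. The claim follows with $c=2c_2\delta^2$. □

#### A.2.3 Proof of Theorem 2 and Corollary 1

Write $F=F_t$.

**First, we study the decoder.** By (4),
$$\langle g_\theta(x,y)-g_\theta(x,y'),\ y'-y\rangle\ge\tau|y-y'|^2 .$$
Also, $g_\theta$ is $L^2$-Lipschitz in $y$. So $y\mapsto y+\tau L^{-4}g_\theta(x,y)$ is a contraction. Its fixed point is $\Psi_\theta(x)$, and
$$|\Psi_\theta(x)-y|\le|g_\theta(x,y)|/\tau. \tag{10}$$

Only the second block of $\phi'(x)$ depends on $x$. The second block of the parenthesis in (3) has norm at most $2LmM$. Thus $g_\theta$ is Lipschitz in $x$ with constant $L^2+2L^2mM\le\tau\Lambda$. Taking $y=\Psi_\theta(x')$ in (10) shows that $\Psi_\theta$ is $\Lambda$-Lipschitz.

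Let $g(z)=g_\theta(G_\theta(z),T(z))$. By (10) and (5), for every $\vartheta$,
$$\|\Psi_\theta\circ G_\theta-T\|\le\|g\|/\tau,\qquad\langle g,G_\vartheta\rangle_{L^2(\mu)}=m\langle\nabla F(\theta),\vartheta\rangle. \tag{11}$$

**Next, we bound the gradients.** The vectors $r$ and $\bar r$ are $L$-Lipschitz in $\theta$. Together with the Lipschitz bound for $g_\theta$, this shows that $\sqrt F$ and $\nabla F$ are $C$-Lipschitz. Lemma 1 with $\zeta=0$ gives
$$\mathbb E_tF(\tilde\theta_{t+1})\le F(\tilde\theta_t)-\gamma|\nabla F(\theta_t)|^2+C_4\gamma^2S_t .$$
Let $W_t=F(\tilde\theta_t)+C_4M\gamma^2|w_t|^2$. Then
$$F(\theta_t)\le2F(\tilde\theta_t)+C\gamma^2|w_t|^2\le CW_t .$$
Using (6), we obtain a constant $C_2$ such that
$$\mathbb E_tW_{t+1}\le(1+C_2\gamma^2)W_t-\gamma|\nabla F(\theta_t)|^2 .$$
This is the constant in the statement. Since $(1+C_2\gamma^2)^N\le3$ and $W_0=F(\theta_0)$,
$$\max_{t\le N}\mathbb EW_t\le3F(\theta_0),\qquad\gamma\sum_{t<N}\mathbb E|\nabla F(\theta_t)|^2\le3F(\theta_0). \tag{12}$$

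**Part 1).** The $q$ values of $\psi$ form a basis, and $g$ is almost everywhere a function of $\psi(z)$. Hence $g=G_\vartheta$ for some $\vartheta$ with $|\vartheta|\le\|g\|/\sqrt\kappa$. By (11),
$$\epsilon_t^2\le\frac{m^2|\nabla F(\theta_t)|^2}{\tau^2\kappa}.$$
Now use (12) and $F(\theta_0)\le\frac12ML^2\|G_0-T\|^2$.

**Part 2).** Here $g$ is not a generator, so we approximate it by one. For $f\in L^2(\mathbb R^k;\mathbb R^d)$, put
$$\omega_f(\ell)=\sup_{|u|\le\ell}\|f(\cdot+u)-f\|_{L^2(\mathbb R^k)} .$$
Convolve $f$ with a smooth mollifier of radius $\ell\le1$ and restrict to the cube. By Assumption 3, the result is a generator $G_\vartheta$ with
$$\|G_\vartheta-f\|\le\omega_f(\ell),\qquad|\vartheta|\le K\ell^{-s}\|f\|_{L^2(\mathbb R^k)}. \tag{13}$$

We claim that for all $\epsilon,R>0$ there is $c>0$ such that
$$\|G_\theta-T\|\le R\ \text{ and }\ (1+|\theta|)\,|\nabla F(\theta)|\le c\quad\Longrightarrow\quad\|g\|\le\tau\epsilon. \tag{14}$$
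In proving the claim, $K$ may depend on $R$ but not on $\theta$.

There is an extension operator from the cube to $\mathbb R^k$ that is bounded on both $L^2$ and $H^s$ (Stein, 1970, Chapter VI). Use it to extend $G_\theta$, and extend $T$ by zero. Hölder's inequality on the Fourier side gives
$$\|\nabla G_\theta\|_{L^2}\le K\|G_\theta\|_{L^2}^{1-1/s}\|G_\theta\|_{H^s}^{1/s}\le K|\theta|^{1/s}.$$

Let $f=g_\theta(G_\theta,T)-g_\theta(0,0)$. The map $g_\theta$ is Lipschitz in both arguments, uniformly in $\theta$. Therefore
$$\|f\|_{L^2}\le K,\qquad\omega_f(\ell)\le K\big(\ell|\theta|^{1/s}+\omega_T(\ell)\big).$$
Moreover $|g_\theta(0,0)|\le L^2mMR$, and constants are generators.

Apply (13) with $\ell=\ell_0(1+|\theta|)^{-1/s}$, and add back the constant. Since $\omega_T(\ell_0)\to0$ as $\ell_0\to0$, a small $\ell_0$ independent of $\theta$ yields $\vartheta$ with
$$\|G_\vartheta-g\|\le\tau\epsilon/2,\qquad|\vartheta|\le K'(1+|\theta|).$$
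Here $K'$ depends on $\epsilon$ and $R$ but not on $\theta$. By (11),
$$\|g\|^2\le\tfrac12\tau\epsilon\|g\|+mK'(1+|\theta|)\,|\nabla F(\theta)| .$$
This proves (14) with $c=\tau^2\epsilon^2/(2mK')$.

It remains to find a time at which the hypotheses of (14) are likely to hold. From now on, $K$ depends on neither $N$ nor $R$. By (12) and (6), $\mathbb ES_t\le K$ for $t\le N$.

Sum the recursion of Lemma 1 up to time $t$. In root mean square:

- the gradient terms contribute at most $\sqrt{3\gamma tF(\theta_0)}$, by (12) and Cauchy–Schwarz;
- the martingale terms contribute at most $K\gamma\sqrt t$;
- the remainders contribute at most $K\gamma^2t$.

Since $\gamma^2N\le1$, we obtain $\mathbb E(1+|\theta_t|)^2\le K(1+\gamma t)$.

Put $Q_t=\mathbb E[(1+|\theta_t|)\,|\nabla F(\theta_t)|]$. Cauchy–Schwarz and (12) give
$$\log(1+\gamma N)\,\min_{t<N}Q_t^2\le\sum_{t<N}\frac{\gamma\,Q_t^2}{1+\gamma t}\le K .$$
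As $\gamma N\to\infty$, it follows that $\min_{t<N}Q_t\to0$.

By (4), $\mathbb E\|G_t-T\|^2\le2m\,\mathbb EF(\theta_t)/\tau\le K$. Markov's inequality, (11) and (14) now give
$$\mathbb P(\epsilon_t>\epsilon)\le K/R^2+Q_t/c .$$
Minimize over $t$, let $N\to\infty$, and then let $R\to\infty$. □

*Proof of Corollary 1.* Let $A_i=\{x:|\Psi_{\theta_t}(x)-y_i|\le\Delta/4\}$. For $x\in A_i$ and $x'\in A_j$ with $i\ne j$,
$$\Lambda|x-x'|\ge|y_i-y_j|-\Delta/2\ge|y_i-y_j|/2 .$$
Outside a set of $\mu$-measure at most $16\epsilon_t^2/\Delta^2$, we have $|\Psi_{\theta_t}(G_t(z))-T(z)|\le\Delta/4$. For such $z$, $G_t(z)\in A_i$ if and only if $T(z)=y_i$. Hence $|\hat p_i-p_i|\le16\epsilon_t^2/\Delta^2$. □

#### A.2.4 Proof of Theorem 3 and Corollary 2

For $h_t=0$, equation (2) reads $F=F^\circ+\sigma^2/(2m)$, where
$$F^\circ(\theta)=\frac1{2m}\|G_\theta-\bar T\|^2+\frac{mM-1}{2m}\big|\mathbb E(G_\theta-\bar T)\big|^2 .$$
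The function $F^\circ$ is convex, and
$$\frac1{2m}\|G_\theta-\bar T\|^2\le F^\circ(\theta)\le\frac M2\|G_\theta-\bar T\|^2. \tag{15}$$
Lemma 1 holds with $\rho_t=0$. Together with convexity, it gives
$$\mathbb E_t|\tilde\theta_{t+1}-\theta^\circ|^2\le|\tilde\theta_t-\theta^\circ|^2-2\gamma\big(F^\circ(\theta_t)-F^\circ(\theta^\circ)\big)+C_5\gamma^2S_t .$$
Let $V_t=|\tilde\theta_t-\theta^\circ|^2+C_5M\gamma^2|w_t|^2$. By (6),
$$\mathbb E_tV_{t+1}\le V_t-(2\gamma-C\gamma^2)F^\circ(\theta_t)+2\gamma F^\circ(\theta^\circ)+C\gamma^2\sigma^2 .$$
Take $C_3$ equal to this $C$, so that $2\gamma-C\gamma^2\ge\gamma$. Sum over $t<N$ and use (15). □

*Proof of Corollary 2.* Extend the Laguerre cells to $\mathbb R^k$, and let $Z(z)=c_i$ on the $i$-th cell. If $v_i$ are the dual weights, then $Z$ is almost everywhere the gradient of the convex function
$$z\mapsto\max_i\Big(\langle z,c_i\rangle+\tfrac12(v_i-|c_i|^2)\Big).$$
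Its derivative is therefore a positive semidefinite matrix measure, whose total variation is at most its trace $\operatorname{div}Z$. For every smooth, compactly supported $\chi\ge0$,
$$\int\chi\operatorname{div}Z=-\int\langle\nabla\chi,Z\rangle\le\sqrt k\int|\nabla\chi| .$$
So the total variation of $Z$ on any fixed ball is bounded independently of the codes and the weights. Since $|Z|\le\sqrt k$, on any fixed ball $B$ we get
$$\int_B|Z(z+u)-Z(z)|^2\,dz\le K|u|\qquad\text{for }|u|\le1 .$$

Choose $\chi$ equal to $1$ on the cube, and let $f=\chi T$. The hypotheses on the images give $\|f\|_{L^2}\le K$ and $\omega_f(\ell)^2\le K\ell$ for $\ell\le1$. By (13), there is $\theta^\circ$ with
$$\|G_{\theta^\circ}-T\|^2\le K\ell,\qquad|\theta^\circ|^2\le K\ell^{-2s}.$$
Apply Theorem 3 with $\ell=(\gamma N)^{-1/(2s+1)}$. □
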